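# Predicting Stochastic Block-Coordinate Performance via the Kernel of the Delay Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter blocks can be updated simultaneously (Jacobi), sequentially (Gauss–Seidel), or according to any acyclic delay pattern in between. With exact gradients and $O(1/\eta)$ iterations at learning rate $\eta$, this choice is a small perturbation. We show that with stochastic gradients and longer budgets it decides whether training converges.

We consider models that are homogeneous in each of $N$ blocks, trained on noisy labels with one minibatch per sweep, at a minimizer that is identifiable up to rescaling. Examples include tensor regression, deep diagonal networks and two-layer ReLU networks. Let $m$ be the size of the graph-theoretic kernel of the delay pattern. For learning rates proportional to $k^{-\alpha}$, the critical exponent is
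$$\alpha_*=\min\{1/2,\;1-m/N\}.$$
Above it, the method converges locally with high probability, and we determine the decay exponent of the loss. Below it, convergence to the minimizer has probability zero from every initialization. At a constant learning rate, a nonempty pattern stays near the minimizer for $\eta^{-1/\alpha_*+o(1)}$ sweeps, while Jacobi stays exponentially long. For bias-free networks of arbitrary width and depth, we also show that every nonempty pattern needs square-summable learning rates for its parameters to converge to a regular noisy optimum.

## 1 Introduction

Many models are trained one block at a time. The blocks may be the layers of a network, the modes of a tensor, or the factors of an adapter. In a *Jacobi* (JC) sweep, every block gradient is computed at the old parameters. In a *Gauss–Seidel* (GS) sweep, each block sees all earlier updates. Which scheme reaches the lower loss within a given budget?

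Zhu et al. (2026) pose this question for all intermediate schemes, which they describe by *delay patterns*. They express the loss difference through cross-block curvature, for exact gradients and $K=O(1/\eta)$ iterations. On that horizon, all schemes remain within $O(\eta)$ of each other. Their motivating experiments, however, use minibatches and show simultaneous updates overtaking sequential ones late in training. They leave the stochastic case open.

We answer the long-budget stochastic question for every acyclic pattern, in a class of homogeneous models. In these models, norm can be moved between blocks without changing the predictor. When one block reads another's noisy update, it pushes the parameters along this symmetry in a consistent direction. The loss provides no restoring force, so the effect accumulates. Some blocks shrink, and their effective learning rates grow.

Our contributions are the following.

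- **A critical exponent for every pattern.** The shrinking blocks form the kernel of the delay graph. Its size determines which polynomial schedules converge and how fast the loss decays (Theorem 1).
- **A sharp iteration budget.** At a constant learning rate, we find the exponent of the time for which each nonempty pattern stays near the minimizer (Theorem 2).
- **An obstruction without identifiability.** In bias-free networks of any width and depth, a single fresh read prevents convergence to a regular noisy optimum whenever $\eta_k\to0$ and $\sum_k\eta_k^2=\infty$ (Theorem 3).

## 2 Related Work

**Stochastic block methods.** The closest algorithm is the block stochastic gradient method of Xu and Yin (2015), which performs a GS sweep on each minibatch. On convex problems they obtain the same order of convergence as SGD, assuming that the iterates are bounded in mean square. Pillutla et al. (2022) analyze simultaneous and alternating federated updates. Ward and Kolda (2023) prove convergence of deterministic alternating gradient descent for matrix factorization. Wang et al. (2026) show that simultaneous SGD for low-rank adaptation can fail when the noise is only assumed to have finite variance. Our labels are bounded, and the failure comes from the update order.

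**Symmetry and discretization.** Gradient flow conserves differences of squared layer norms in homogeneous networks (Du et al., 2018). Ziyin et al. (2024) show that simultaneous SGD moves these quantities toward a noise equilibrium. Their drift formula corresponds to the Jacobi case of our Lemma 1. Blanc et al. (2020) and Li et al. (2022) study the slow motion of SGD along minimizers. Rosca et al. (2021) derive the different discretization drifts of simultaneous and alternating updates in games.

**Stochastic approximation.** Square summability goes back to Robbins and Monro (1951). For bounded iterates and light-tailed noise, much slower decay suffices (Benaïm, 1999). Our proofs use the two-time-scale idea of Borkar (1997) and a discrete form of reflection in an orthant (Harrison and Reiman, 1981). Kernels of acyclic graphs are due to von Neumann and Morgenstern (1944).

The comparison of Zhu et al. (2026) concerns trajectories with bounded curvature. Here the parameters leave every bounded set, and their speed of escape determines the outcome. We know of no earlier convergence threshold governed by the kernel of the update graph.

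## 3 Preliminaries

### 3.1 Stochastic Block Updates

The parameter $\theta$ has $N\ge2$ blocks. Block $l$ consists of $R$ *factors* $\theta_e$, indexed by $e=(l,r)$. The model is
$$f(\theta;x)=f_0(x)+\sum_{r=1}^R f_r(\theta_{1,r},\dots,\theta_{N,r};x),$$
where each *branch* $f_r$ is positively homogeneous of degree one in each factor. Outputs may be vectors. Any bias-free feedforward ReLU or linear network has this form with $R=1$.

The loss is $\mathcal L(\theta)=\mathbb E[\Psi(f)-\langle y,f\rangle]$, where $\Psi$ is smooth with positive definite Hessian. This includes the squared and logistic losses. Write $J$ for the Jacobian of $f$ in $\theta$. The gradient on a minibatch $\xi$ is
$$g(\theta;\xi)=\operatorname{avg}_{(x,y)\in\xi}J(\theta;x)^\top\big(\nabla\Psi(f(\theta;x))-y\big).$$
The minibatches $\xi_k$ are independent, and each contains the same number of independent samples.

**Definition 1 (Delay pattern; Zhu et al., 2026).** A pattern $\mathcal S$ is a set of pairs $(l,j)$, each meaning that block $l$ reads the new value of block $j$. We assume that $\mathcal S$ is acyclic, and number the blocks so that $\mathcal S_l=\{j:(l,j)\in\mathcal S\}\subseteq\{1,\dots,l-1\}$. Sweep $k$ performs
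$$\theta_l^{k+1}=\theta_l^k-\eta_k\,g_l(\tilde\theta^{k,l};\xi_k),\qquad l=1,\dots,N,$$
where $\tilde\theta^{k,l}$ has new values on $\mathcal S_l$ and old values elsewhere.

JC is the empty pattern, and GS has $\mathcal S_l=\{1,\dots,l-1\}$. The *stored states* of sweep $k$ are $(\theta_1^{k+1},\dots,\theta_l^{k+1},\theta_{l+1}^k,\dots,\theta_N^k)$ for $0\le l\le N$.

**Definition 2 (Kernel).** The kernel $\mathcal I$ is defined recursively by
$$l\in\mathcal I\iff \mathcal S_l\cap\mathcal I=\emptyset .$$
Thus no kernel block reads a kernel block, and every other block reads at least one. Put
$$m=|\mathcal I|,\qquad \gamma=\frac{N-m}{m},\qquad \alpha_*=\min\Big\{\frac12,\,1-\frac mN\Big\}.$$
If $2m>N$, let $\beta=\gamma/(1-\gamma)=(N-m)/(2m-N)$. Otherwise set $\beta=0$.

### 3.2 Standing Assumptions and Notation

**Assumption 1 (Regular noisy optimum).** The model and a point $\theta^*$ satisfy the following conditions.

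- **(A1)** The labels and $f_0$ are bounded. Each branch is locally Lipschitz in $\theta$, and $J$ is a version of the Jacobian that is bounded on bounded sets, uniformly in $x$. The columns $J_e$, for $e=(l,r)$, depend only on branch $r$ and satisfy $J_e\theta_e=f_r$. They are positively homogeneous of degree zero in $\theta_e$ and of degree one in the other factors of that branch.
- **(A2)** For $\theta$ near $\theta^*$ and small $t$, $\ \mathbb E\sup_{\|\theta'-\theta\|\le t}\|J(\theta';x)-J(\theta;x)\|\le Ct$.
- **(A3)** $\mathbb E[y\mid x]=\nabla\Psi(f(\theta^*;x))$ and $\operatorname{Cov}(y\mid x)\succeq\sigma^2I$ for some $\sigma>0$.

Back-propagation satisfies the identities in (A1). Condition (A2) allows updates to cross ReLU boundaries.

A *rescaling* multiplies each factor by $d_e>0$, with $\prod_l d_{l,r}=1$ for every $r$. It leaves $f$ unchanged. The tangent space to the rescalings of $\theta^*$ is
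$$\mathcal A=\Big\{(a_e\theta_e^*)_e:\ \sum_l a_{l,r}=0\text{ for all }r\Big\}.$$

**Assumption 2 (Identifiability).** All factors of $\theta^*$ are nonzero, and the null space of $H=\mathbb E[J^\top\nabla^2\Psi(f)J]$, evaluated at $\theta^*$, is $\mathcal A$.

A point with nonzero factors can be written uniquely as $\theta_e=d_e\hat\theta_e$, where $d$ is a rescaling and the factors of $\hat\theta$ have equal norms within each branch. We may take $\hat\theta^*=\theta^*$. Define
$$\mathcal T_\rho=\{\theta:\|\hat\theta-\theta^*\|\le\rho\},\qquad n_e=\|\theta_e\|^2,\qquad \Lambda=\max_e d_e^{-2}\ge1,\qquad t_k=\sum_{j<k}\eta_j^2 .$$
The set $\mathcal T_\rho$ is an unbounded neighborhood of all rescalings of $\theta^*$. For small $\rho$, on $\mathcal T_\rho$ we have
$$\mathcal L(\theta)-\mathcal L(\theta^*)\asymp\|\hat\theta-\theta^*\|^2,\qquad n_e\asymp d_e^2,\qquad \prod_l n_{l,r}\asymp1. \tag{1}$$
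The first relation is proved in Appendix A.1, and the others are immediate. Constants $c,C$, and those implicit in $\asymp$, are independent of the iteration and the learning rates.

## 4 The Main Theorem

We state and interpret the results here. Appendices A–D contain the proofs.

### 4.1 Main Result

**Theorem 1 (Main Theorem).** Let Assumptions 1 and 2 hold, let $\mathcal S$ be acyclic, and let $\eta_k=\eta_0(k+1)^{-\alpha}$ with $0<\alpha<1$.

**(a) Convergence.** Suppose $\alpha>\alpha_*$, and fix $\bar\Lambda\ge1$. There is $\rho'>0$ such that, from any $\theta^0\in\mathcal T_{\rho'}$ with $\Lambda_0\le\bar\Lambda$, the following hold with probability tending to one as $\eta_0\to0$. Along the stored states, $\hat\theta\to\theta^*$. For all $k$,
$$n_{l,r}^k\asymp(1+t_k)^{-\beta}\quad(l\in\mathcal I),\qquad n_{l,r}^k\asymp(1+t_k)^{1+\beta}\quad(l\notin\mathcal I). \tag{2}$$
As $K\to\infty$,
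$$\boxed{\ \frac1K\sum_{k=K}^{2K-1}\big(\mathcal L(\theta^k)-\mathcal L(\theta^*)\big)=K^{-\nu+o(1)},\qquad \nu=\alpha-\beta\,(1-2\alpha)_+ .\ } \tag{3}$$

**(b) Failure.** Suppose $\alpha<\alpha_*$. There is $\rho>0$ such that, for every $\eta_0>0$ and every $\theta^0$, almost surely infinitely many stored states lie outside $\mathcal T_\rho$. The same holds when $\alpha=\alpha_*$ and $2m\ne N$, with $\rho$ allowed to depend on $\eta_0$. If every factor has dimension at least two, these statements also hold for the iterates $\theta^k$ alone.

JC has $m=N$, so it converges for every $\alpha$, with $\nu=\alpha$. Every other pattern has $m<N$. For $\alpha<1/2$, it therefore either fails or loses to JC by a power of $K$. For $\alpha>1/2$, all patterns have the same loss exponent. Section 5 turns part (b) into a global lower bound on the loss for two of the examples.

### 4.2 Constant Learning Rates

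**Theorem 2 (Iteration Budget).** Let Assumptions 1 and 2 hold, and fix a sufficiently small $\rho$. Start at any fixed rescaling of $\theta^*$, with $\eta_k=\eta$. Let $\tau$ be the first sweep that has a stored state outside $\mathcal T_\rho$. If $\mathcal S\ne\emptyset$, then as $\eta\to0$,
$$\frac{\log\tau}{\log(1/\eta)}\ \longrightarrow\ \frac1{\alpha_*}=\max\Big\{2,\frac N{N-m}\Big\}\quad\text{in probability}.$$
If $\mathcal S=\emptyset$, then $\mathbb P(\tau\ge e^{c/\eta})\to1$ for some $c>0$.

Thus lowering the learning rate postpones the failure of a nonempty pattern only polynomially. The failure occurs well after the $O(1/\eta)$ horizon on which all patterns agree.

### 4.3 Multi-Step Dynamics of the Block Norms

Two lemmas explain why the kernel appears. For $s\in\mathbb R^N$, write
$$(Qs)_l=s_l+2\sum_{j\in\mathcal S_l}s_j .$$

**Lemma 1 (Norm Recursion).** Let Assumption 1 hold. Suppose $\theta_e=d_e\vartheta_e$ for a rescaling $d$, with $\|\vartheta-\theta^*\|\le\rho$. Put $\Lambda=\max_e d_e^{-2}$ and $s_e=d_e^{-2}\,\mathbb E\|g_e(\theta^*;\xi)\|^2$. If $\rho$ and $\eta\Lambda$ are small, one sweep gives
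$$\Delta n_{l,r}=-2\eta\varphi_r+Z_{l,r},$$
where $\varphi_r$ does not depend on $l$, and
$$|Z_{l,r}|\le C\eta^2\Lambda,\qquad \big|\mathbb EZ_{l,r}-\eta^2(Qs_{\cdot,r})_l\big|\le C\eta^2\Lambda(\rho+\eta\Lambda).$$

The first-order term cancels in differences of norms. Each fresh read contributes $2\eta^2s_{j,r}$, which comes from pairing the cross-curvature correction with the parameter of the reading block. The constants are uniform over all rescalings.

Under Assumption 2, $s_e\asymp1/n_e$. A block therefore affects the recursion mainly while its norm is small. The next lemma is deterministic, and $Y$ will be the accumulated sum of $\eta_k^2s^k$.

**Lemma 2 (Kernel Selection).** Let $n^k,Y^k\in[0,\infty)^N$ for $0\le k\le K$, with $Y^0=0$ and $Y^k$ nondecreasing. Suppose that for some $E>0$:

1. $|n_i^k-n_j^k-(QY^k)_i+(QY^k)_j|\le E$ for all $i,j,k$;
2. for each $l$, every increment $Y_l^{k+1}-Y_l^k$ is at most $E$, and so is the sum of these increments over all $k$ with $n_l^k>E$.

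Then $n_l^K\ge\|Y^K\|_1/m-C_NE$ for every $l\notin\mathcal I$.

Informally, the $N-m$ norms outside the kernel grow like $U=\|Y\|_1$. Since the product of the norms is fixed, the $m$ kernel norms shrink like $U^{-\gamma}$. This gives $dU/dt\asymp U^\gamma$. The growth is polynomial when $2m>N$, exponential when $2m=N$, and explosive when $2m<N$. The method fails when its largest effective learning rate $\eta_k\Lambda_k$ no longer tends to zero.

### 4.4 Networks Without Identifiability

**Theorem 3 (Necessity of Square Summability).** Let $R=1$ and $\mathcal S\ne\emptyset$. Let $\mathcal K$ be a compact set of points $\theta^*$, each satisfying Assumption 1 and $\mathbb E\|f_1(\theta^*;x)\|^2>0$. If $\eta_k\to0$ and $\sum_k\eta_k^2=\infty$, then from every initialization
$$\mathbb P\big(\operatorname{dist}(\theta^k,\mathcal K)\to0\big)=0 .$$

This applies to overparameterized, fully connected networks and to the schedule $\eta_0/\sqrt{k+1}$. In a linear network with bounded inputs, (A2) holds everywhere. Hence, for a nonzero realizable target with label noise, almost surely the parameters are unbounded or the loss does not converge to its minimum.

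## 5 Examples

**Models.** Assume bounded data and (A3). The following models satisfy both assumptions. The first two are polynomial, so (A2) is automatic for them.

- *Deep diagonal networks.* Let $f=\sum_r x_r\prod_l\theta_{l,r}$, with $\mathbb E xx^\top\succ0$ and no zero target coefficient. A null vector of $H$ preserves each product to first order, so it lies in $\mathcal A$.
- *Tensor regression.* Let $f=\langle x,\sum_r\theta_{1,r}\otimes\cdots\otimes\theta_{N,r}\rangle$, where $x$ has nonsingular second moment. Assume $R=1$ or $N\ge3$, and that the target factors in each mode are linearly independent. Extend them to bases. For a null vector of $H$, the tensor entries with all indices but one equal to $r$ show that the variation of $\theta_{l,r}$ is $a_{l,r}\theta^*_{l,r}$. The diagonal entries then give $\sum_l a_{l,r}=0$.
- *Two-layer ReLU networks.* Let $f=\sum_r u_r\max(w_r^\top x,0)$, where $x$ has a bounded positive density on the unit ball. Assume that the target factors are nonzero and the $w_r^*$ are pairwise nonparallel. The density bound gives (A2). The $x$-gradient of a first-order variation jumps by $\delta u_r\,w_r^*+u_r^*\,\delta w_r$ across the hyperplane $(w_r^*)^\perp$. For a null vector each jump vanishes, which describes $\mathcal A$.

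**Corollary 1 (Loss Floor).** For the diagonal networks above, and for tensor regression with $R=1$, there is $\delta>0$ with the following property. If $\alpha<\alpha_*$, then for every $\eta_0$ and $\theta^0$, almost surely $\limsup(\mathcal L-\min\mathcal L)\ge\delta$ along the stored states.

**Patterns.** The last column gives $\tau$ from Theorem 2, omitting factors $\eta^{o(1)}$.

| Pattern | $m$ | $\alpha_*$ | $\tau$ |
|---|---|---|---|
| JC | $N$ | $0$ | at least $e^{c/\eta}$ |
| One fresh read | $N-1$ | $1/N$ | $\eta^{-N}$ |
| Each block reads its predecessor | $\lceil N/2\rceil$ | $\lfloor N/2\rfloor/N$ | $\eta^{-N/\lfloor N/2\rfloor}$ |
| GS in any fixed order | $1$ | $1/2$ | $\eta^{-2}$ |
| Blocks $3,\dots,N$ read block 2 ($N\ge4$) | $2$ | $1/2$ | $\eta^{-2}$ |
| The same, and block 2 reads block 1 | $N-1$ | $1/N$ | $\eta^{-N}$ |

The last two rows show that adding a fresh read can greatly improve stability. For a concrete comparison, take $N=3$ and $\alpha=2/5$. JC has loss exponent $2/5$, the partial and chain patterns of Zhu et al. (2026) have exponent $1/5$, and GS fails.

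## 6 Conclusion and Future Work

For identifiable homogeneous models with label noise, the size of the kernel determines the critical schedule, the loss exponent and the usable iteration budget of every acyclic delay pattern.

The convergence statement is local, and the boundary case $2m=N$, $\alpha=1/2$ is not decided. Fully connected networks of depth three or more generally have further symmetries. For them we prove Theorem 3 but do not determine the loss exponent. We have not analyzed weight decay, momentum, or independent minibatches for different blocks.

## Appendix A. Auxiliary Bounds and One-Sweep Estimates

Expectations of one-sweep quantities are conditional on the past. A star denotes evaluation at $\theta^*$.

### A.1 Expansions and a martingale bound

Put
$$\omega(t)=t+\max_{x\in\xi}\ \sup_{\|\theta-\theta^*\|\le t}\|J(\theta;x)-J^*(x)\|.$$
For small $t$, this variable is bounded, and (A2) gives $\mathbb E\omega+\mathbb E\omega^2\le Ct$. If $\theta$ and $\theta+\delta$ are within $t$ of $\theta^*$, then
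$$g(\theta;\xi)=g^*+O(\omega),\qquad f_r(\theta+\delta)-f_r(\theta)=\sum_lJ^*_{l,r}\delta_{l,r}+O(\omega\|\delta\|). \tag{4}$$
The second estimate holds because a Lipschitz function whose derivative is almost everywhere bounded by $\omega$ on a ball is $\omega$-Lipschitz there. By (A3) and (4),
$$\mathbb E[g^*\mid\text{inputs}]=0,\qquad \operatorname{Cov}g^*\succeq cH,\qquad \mathbb Eg(\theta;\xi)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2). \tag{5}$$

Now suppose Assumption 2 holds. No nonzero vector in $\mathcal A$ is supported on a single factor, so each $\operatorname{Cov}g_e^*$ is positive definite. In particular, $s_e\asymp1/n_e$ on $\mathcal T_\rho$.

Let $P_e$ project orthogonally to $\theta_e^*$. Define coordinates $z=\chi(\theta)$ by
$$\chi(\theta)_e=\|\theta_e^*\|\frac{P_e\theta_e}{\|\theta_e\|}+\Big(\frac{\|\hat\theta_e\|}{\|\theta_e^*\|}-1\Big)\theta_e^* .$$
The map $\chi$ is smooth near $\theta^*$, invariant under rescalings, and takes values in $\mathcal A^\perp$. Its derivative at $\theta^*$ is the orthogonal projection $\Pi$ onto $\mathcal A^\perp$. Moreover,
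$$z=\hat\theta-\theta^*+O(\|\hat\theta-\theta^*\|^2).$$
By (A3), the excess loss on $\mathcal T_\rho$ is comparable to $\mathbb E\|f-f^*\|^2$. By (4) and Assumption 2, this is comparable to $\|z\|^2$, which proves (1).

Finally, let $D_k$ be martingale differences with $|D_k|\le b_k\le\bar b$, where $b_k$ is predictable. For $\varepsilon,\zeta>0$,
$$\mathbb P\Big(\exists K:\ \Big|\sum_{k<K}D_k\Big|\ge\varepsilon\sum_{k<K}b_k+\zeta\Big)\le2e^{-2\varepsilon\zeta/\bar b}. \tag{6}$$
Indeed, Hoeffding's lemma shows that $\exp\big((2\varepsilon/\bar b)\sum_{k<K}(\pm D_k-\varepsilon b_k)\big)$ is a supermartingale, and the maximal inequality gives (6).

### A.2 Proof of Lemma 1

By (A1), a rescaling divides $g_e$ by $d_e$. The sweep therefore ends at $d_e(\vartheta_e+\delta_e)$, where
$$\delta_e=-\kappa_e\,g_e(\vartheta+\delta_{\mathcal S_l};\xi),\qquad \kappa_e=\eta d_e^{-2},\qquad e=(l,r). \tag{7}$$
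Here $\delta_{\mathcal S_l}$ retains only the blocks in $\mathcal S_l$. Identity (7) holds for every $\eta$. When $\eta\Lambda$ is small, induction on $l$ gives $\|\delta_e\|\le C\kappa_e$.

Define $\varphi_r(\theta)=\operatorname{avg}_\xi\langle\nabla\Psi(f)-y,f_r\rangle$. Since $J_e\theta_e=f_r$ and $l\notin\mathcal S_l$,
$$\Delta n_e=-2\eta\,\varphi_r(\vartheta+\delta_{\mathcal S_l})+\eta^2d_e^{-2}\|g_e(\vartheta+\delta_{\mathcal S_l};\xi)\|^2 .$$
Set $Z_e=\Delta n_e+2\eta\varphi_r(\vartheta)$. Lipschitz continuity of $\varphi_r$ gives $|Z_e|\le C\eta^2\Lambda$.

Take $\omega=\omega(\rho+C\eta\Lambda)$. By (4), $\delta_e=-\kappa_e(g_e^*+O(\omega))$ and
$$\varphi_r(\vartheta+\delta_{\mathcal S_l})-\varphi_r(\vartheta)=\sum_{j\in\mathcal S_l}\langle g^*_{j,r},\delta_{j,r}\rangle+\langle q_r,\delta_{\mathcal S_l}\rangle+O(\eta\Lambda\omega),$$
where $q_r=\operatorname{avg}_\xi J^{*\top}\nabla^2\Psi(f^*)f_r^*$.

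The vector $q_r$ depends only on the inputs. By (5), its term has mean $O(\eta\Lambda\,\mathbb E\omega)$. The first sum has mean $-\eta\sum_{j\in\mathcal S_l}s_{j,r}+O(\eta\Lambda\,\mathbb E\omega)$. The squared-gradient term in $\Delta n_e$ has mean $\eta^2s_e+O(\eta^2\Lambda\,\mathbb E\omega)$. Adding these contributions proves the lemma. ∎

### A.3 Proof of Theorem 3

Let $i$ be the first block with $\mathcal S_i\ne\emptyset$, and take $j\in\mathcal S_i$. Then $\mathcal S_j=\emptyset$, so $(Qs)_i-(Qs)_j\ge s_j$. At every $\theta^*\in\mathcal K$ we have $s_j>0$, by (A3) and $J_j^*\theta_j^*=f_1^*\not\equiv0$.

Apply Lemma 1 with $d=1$ at each point of $\mathcal K$, and pass to a finite cover. This gives a bounded neighborhood of $\mathcal K$ on which $\mathbb E\,\Delta(n_i-n_j)\ge c\eta^2$ for all small $\eta$.

For large $k_0$, let $\tau$ be the first time at or after $k_0$ when the iterate is outside this neighborhood. The change in $n_i-n_j$ between $k_0$ and any time up to $\tau$ is bounded. Optional stopping gives
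$$\mathbb E\sum_{k_0\le k<\tau}\eta_k^2\le C .$$
Hence $\tau<\infty$ almost surely, for every large $k_0$. ∎

## Appendix B. Proof of the Kernel Selection Lemma

Put
$$L^k=(QY^k)_1-n_1^k,\qquad F_l^k=L^k-2\sum_{j\in\mathcal S_l}Y_j^k .$$
The first hypothesis gives $|n_l^k-Y_l^k+F_l^k|\le E$. Since $n_l\ge0$ and $Y_l$ is nondecreasing, $Y_l^k\ge F_l^a-E$ for all $a\le k$.

Conversely, let $a<k$ be the last index with $n_l^a\le E$. The second hypothesis gives $Y_l^k\le Y_l^a+2E\le F_l^a+4E$. If there is no such index, then $Y_l^k\le E$. Therefore
$$Y_l^k=\max_{a\le k}(F_l^a)_++O(E). \tag{8}$$

Let $\bar L^k=\max_{a\le k}(L^a)_+$. We show by induction on $l$ that, for all $k$,
$$Y_l^k=\mathbf 1\{l\in\mathcal I\}\,\bar L^k+O(E).$$
If $l\in\mathcal I$, it reads no kernel block, so $F_l^a=L^a+O(E)$. If $l\notin\mathcal I$, it reads at least one, so
$$F_l^a\le L^a-2\bar L^a+O(E)\le-\bar L^a+O(E).$$
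In both cases (8) completes the induction.

It follows that $\|Y^K\|_1=m\bar L^K+O(E)$. For $l\notin\mathcal I$, we also have $n_l^K\ge-F_l^K-E\ge\bar L^K-O(E)$. ∎

## Appendix C. Escape from the Minimizer

From now on, Assumptions 1 and 2 hold, and we use (7) with $\vartheta=\hat\theta^k$.

### C.1 Large effective learning rates

**Lemma 3.** There are $C_0\ge1$ and $p>0$ such that the following holds for all small $\rho$. If $\theta^k\in\mathcal T_\rho$ and $\eta_k\Lambda_k>C_0\rho$, then with conditional probability at least $p$, sweep $k$ has a stored state outside $\mathcal T_\rho$. If all factors have dimension at least two, this state can be taken to be $\theta^{k+1}$.

*Proof.* Choose $e=(l,r)$ with $\kappa_e>C_0\rho$ and $l$ minimal. In (7), the earlier blocks move by $O(C_0\rho)$. So block $l$ evaluates its gradient within $O(C_0\rho)$ of $\theta^*$.

Let $P=P_e$ if this factor has dimension at least two, and $P=1$ otherwise. Since $\operatorname{Cov}g_e^*\succ0$, there are $c_0,p>0$ with $\mathbb P(\|Pg_e^*\|\ge2c_0)\ge2p$. When $C_0\rho$ is small, (4) and Markov's inequality show that, with probability at least $p$,
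$$c_0\kappa_e\le\|P\delta_e\|\le\|\delta_e\|\le C\kappa_e .$$

In dimension at least two, the sine of the angle between the new factor and $\theta_e^*$ is then at least
$$\frac{c_0\kappa_e-\rho}{C(1+\kappa_e)}\ge cC_0\rho,$$
provided $C_0\ge2/c_0$. On $\mathcal T_\rho$ this sine is $O(\rho)$.

In dimension one, the update multiplies $\theta_e$ by a number at distance at least $cC_0\rho$ from $1$. Between two points of $\mathcal T_\rho$ that differ in one block, this multiplier is $1+O(\rho)$.

In both cases, it suffices to choose $C_0$ large and then $\rho$ small. ∎

### C.2 Growth of $\Lambda$

Call sweep $k$ *calm* if $\theta^k\in\mathcal T_\rho$ and $\eta_k\Lambda_k\le C_0\rho$. Put $h_k=\eta_k^2$ on calm sweeps and $h_k=0$ otherwise. Define
$$\bar t_k=\sum_{j<k}h_j,\qquad W_k=\|n^0\|_\infty+\sum_{j<k,\ j\text{ not calm}}\|n^{j+1}-n^j\|_\infty .$$

**Proposition 1.** Let $\mathcal S\ne\emptyset$, and let $\rho$ be small. There is a random variable $\Xi\ge0$ with $\mathbb P(\Xi>\zeta)\le Ce^{-c\zeta}$ and the following property. If sweep $K$ is calm and $\bar t_K\ge C(1+\Xi+W_K)$, then $2m\ge N$, and
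$$\Lambda_K\ge c\,\bar t_K^{\,\beta}\quad(2m>N),\qquad \Lambda_K\ge c\,e^{c\bar t_K}\quad(2m=N).$$
The constants do not depend on $\rho$, $\theta^0$ or the schedule.

*Proof.* Let $Y_e^k=\sum_{j<k}h_js_e^j$ and $U_k=\sum_eY_e^k$. On calm sweeps,
$$ch_k\le ch_k\Lambda_k\le U_{k+1}-U_k\le Ch_k\Lambda_k\le1. \tag{9}$$

Fix a small $\varepsilon>0$. Let $D_e^j=Z_e^j-\mathbb EZ_e^j$ on calm sweeps and $D_e^j=0$ otherwise. Then $|D_e^j|\le C(U_{j+1}-U_j)$. By (6), the variable
$$\Xi=\max_e\sup_k\Big(\Big|\sum_{j<k}D_e^j\Big|-\varepsilon U_k\Big)$$
has the stated tail. For small $\rho$, the error in the mean in Lemma 1 is at most $\varepsilon(U_{j+1}-U_j)$.

Hence every branch satisfies the first hypothesis of Lemma 2 on $[0,k]$, with
$$E=4\varepsilon U_k+2\Xi+2W_k+C/\varepsilon .$$
The second hypothesis also holds. Single increments are at most one. Since $s_e\le C/n_e$, the increments made while $n_e>E$ sum to at most $C\bar t_k/E\le C'U_k/E$. This is at most $E$ when the constant in $E$ is large.

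Apply Lemma 2 to a branch that contributes at least $U_k/R$ to $U_k$. If $\varepsilon$ is small, $k\le K$, and $U_k\ge A:=C(1+\Xi+W_K)$, then all $N-m$ non-kernel factors of this branch have $n_e^k\ge cU_k$. When sweep $k$ is calm, the product relation in (1) gives
$$\Lambda_k\ge cU_k^\gamma. \tag{10}$$

For these sweeps, (9), (10) and $U_{k+1}\le2U_k$ imply $\int_{U_k}^{U_{k+1}}u^{-\gamma}\,du\ge ch_k$. By (9), sweeps with $U_k<A$ contribute at most $C(A+1)$ to $\bar t_K$. Under the hypothesis on $\bar t_K$, we therefore obtain
$$\int_1^{U_K}u^{-\gamma}\,du\ge c\,\bar t_K .$$
For $\gamma>1$ the integral is bounded, so this is impossible once the threshold constant is large. For $\gamma\le1$, evaluate the integral and apply (10) at $K$. ∎

### C.3 Proofs of the failure statements

*Proof of Theorem 1(b).* Consider the event that all stored states eventually lie in $\mathcal T_\rho$. By Lemma 3 and the conditional Borel–Cantelli lemma, almost surely on this event all but finitely many sweeps are calm. Hence $\sup_kW_k<\infty$ and $\bar t_k=t_k-O(1)\to\infty$.

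If $2m<N$, this contradicts Proposition 1. If $2m=N$ and $\alpha<1/2$, the proposition gives $\eta_k\Lambda_k\to\infty$, which contradicts calmness. If $2m>N$, it gives, for large $k$,
$$\eta_k\Lambda_k\ge c\,\eta_0^{1+2\beta}k^{\beta-(1+2\beta)\alpha}.$$
Since $\beta/(1+2\beta)=1-m/N=\alpha_*$, the right side diverges for $\alpha<\alpha_*$. At $\alpha=\alpha_*$, it exceeds $C_0\rho$ when $\rho$ is small in terms of $\eta_0$.

When all factors have dimension at least two, the last assertion of Lemma 3 lets us run the same argument on the event that the iterates eventually lie in $\mathcal T_\rho$. ∎

*Proof of Corollary 1.* In both models, the loss is a convex function of the coefficient vector or tensor, with positive definite Hessian at the target. A sufficiently small excess loss therefore places $\theta$ in the set $\mathcal T_\rho$ of one of finitely many minimizers. These minimizers are obtained from $\theta^*$ by changing an even number of signs in each branch.

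Two of them differ in at least two blocks, so one block update cannot pass between their neighborhoods. A trajectory whose excess loss eventually stays below $\delta$ thus stays in one neighborhood. By Theorem 1(b), this has probability zero. ∎

*Proof of the upper bound in Theorem 2.* By Lemma 3, the number of non-calm sweeps before $\tau$ is dominated by a geometric random variable.

In a sweep before $\tau$, consecutive stored states lie in $\mathcal T_\rho$ and differ in one block. Hence $\|\delta\|=O(\rho)$ in (7), the gradients there are bounded, and $|\Delta n_e|\le Cd_e^2\kappa_e=C\eta$. It follows that $\Xi+\sup_{k\le\tau}W_k$ is bounded in probability as $\eta\to0$.

Every calm sweep has $\Lambda_k\le C_0\rho/\eta$. By Proposition 1, the number of calm sweeps before $\tau$ is therefore of order at most
$$\eta^{-2-1/\beta}\quad(2m>N),\qquad \eta^{-2}\log(1/\eta)\quad(2m=N),\qquad \eta^{-2}\quad(2m<N)$$
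in probability. In the first case, $2+1/\beta=N/(N-m)$. ∎

## Appendix D. Convergence and the Loss Exponent

Fix a horizon $K\le\infty$, and define
$$u_k=\eta_k(1+t_k)^\beta,\qquad v_k=\eta_k(1+t_k)^{-1-\beta},\qquad \bar u_k=\sup_{k\le j<K}u_j .$$
Under (2), the effective rates $\kappa_e$ are comparable to $u_k$ in the kernel and to $v_k$ outside it. Constants may now depend on $\bar\Lambda$.

**Proposition 2.** Given $\rho>0$ and $\bar\Lambda\ge1$, there are $\rho',t_*,c,C>0$ with the following property. Suppose $\theta^0\in\mathcal T_{\rho'}$, $\Lambda_0\le\bar\Lambda$, and either $2m>N$ or $t_K\le t_*$. Then, with probability at least
$$1-C\sum_{k<K}e^{-c/\bar u_k},$$
all stored states of the sweeps $k<K$ lie in $\mathcal T_\rho$, and (2) holds through time $K$.

We may shrink $\rho$. We may also assume that $\bar u_0$ is small, since otherwise the bound is vacuous for large $C$. Appendix D.1 proves (2) while the iterates remain in $\mathcal T_\rho$. Appendix D.2 shows that they remain there while (2) holds.

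### D.1 The norms

First suppose $t_K\le t_*$. If the differences $n_{i,r}-n_{j,r}$ move by at most one, then (1) confines every $n_e$ to a compact subset of $(0,\infty)$. This gives a bound $\Lambda\le\Lambda'$. While that bound holds, Lemma 1 limits the total movement of the differences to $C\Lambda't_*$. Choose $t_*\le1$ with $C\Lambda't_*\le1$. Then (2) follows by induction.

Now suppose $2m>N$, so $\gamma<1$. Fix a branch, and let $n,s,\Lambda$ refer to it alone. Put $Y^k=\sum_{j<k}\eta_j^2s^j$ and $U_k=1+\|Y^k\|_1$. Suppose that, up to some time, the iterates lie in $\mathcal T_\rho$, the completed sweeps have $\eta_k\Lambda_k\le1$, and
$$\Big|\big[n_i-n_j-(QY)_i+(QY)_j\big]_a^k\Big|\le\varepsilon(U_k-U_a)+1/\Lambda_a \tag{11}$$
for all $i,j$ and $a\le k$. The bracket denotes the change from time $a$ to time $k$, and $\varepsilon$ is a small constant. We first deduce (2) up to that time, and then verify (11).

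*Non-kernel norms.* Since $\min_ln_l\le C$, (11) with $a=0$ gives $n_l^k\le CU_k$ for every $l$. By (1), we then have $n_l^k\ge cU_k^{1-N}$. As in Appendix C.2, Lemma 2 applies with $E=\varepsilon U_k+C/\varepsilon$. It gives $n_l^k\ge cU_k-C$ outside the kernel. Together these bounds yield
$$n_l^k\asymp U_k\quad(l\notin\mathcal I),\qquad \prod_{l\in\mathcal I}n_l^k\asymp U_k^{-\gamma m},\qquad \Lambda_k\ge cU_k^\gamma. \tag{12}$$

*Kernel norms.* Fix $k$, and choose $i\in\mathcal I$ with $n_i^k$ maximal. Put
$$X=n_i-\frac1m\sum_{l\in\mathcal I}n_l,$$
so $X^k\ge0$. For a large constant $A$, let $a\le k$ be the last time with $n_i^a\le AU_a^{-\gamma}$. Time zero qualifies.

At every time in $(a,k]$, we have $AU^{-\gamma}<n_i\le CU$, and hence $U^{1+\gamma}\ge A/C$. By (12), $s_i$ and all non-kernel $s_l$ are then at most $C\Lambda/A$. Kernel blocks read only non-kernel blocks, and $\|s\|_1\asymp\Lambda$. For large $A$, it follows that
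$$(Qs)_i-\frac1m\sum_{l\in\mathcal I}(Qs)_l\le-\frac{\|s\|_1}{2m}.$$
The sweep starting at $a$ contributes at most $C\eta_a^2\Lambda_a\le C/\Lambda_a$. Thus (11) and (12) give
$$0\le X^k\le CU_a^{-\gamma}-\frac{U_k-U_a}{4m}.$$
So $U_k-U_a\le C$ and $X^k\le CU_k^{-\gamma}$.

Now $n_i^k\le\min_{l\in\mathcal I}n_l^k+mX^k\le CU_k^{-\gamma}$. By the product estimate in (12), every kernel norm is comparable to $U_k^{-\gamma}$. Consequently $U_{k+1}-U_k\asymp\eta_k^2U_k^\gamma$. These increments are bounded, so summation gives $U_k^{1-\gamma}\asymp1+t_k$. This proves (2), with constants independent of small $\rho$.

*Verification of (11).* Consider a sweep that starts in $\mathcal T_\rho$ and at which (2) holds with the constants just found. All branches then have comparable $\Lambda$, and $\eta_k\Lambda_k=O(\bar u_0)$. For small $\rho$ and $\bar u_0$, the error in the mean in Lemma 1 is at most $\varepsilon(U_{k+1}-U_k)/4$ in every branch.

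For $k\ge a$, the centered terms $Z_e-\mathbb EZ_e$ are bounded by
$$C(U_{k+1}-U_k)\le C\bar u_a^2(1+t_a)^{-\beta}.$$
Set them to zero on all other sweeps. Apply (6) from time $a$, with $\zeta=c(1+t_a)^{-\beta}$. The exceptional probability is at most $Ce^{-c/\bar u_a^2}$. Outside the union of these events, induction on time gives (11) and (2) for as long as the iterates remain in $\mathcal T_\rho$.

### D.2 The predictor

The directions of the large factors move slowly, so we treat them separately. Fix a constant $T>1$, to be chosen below.

In the *late phase* $t_k\ge T$, let $\mathcal V_s$ be the direct sum of the spaces $(\theta_e^*)^\perp$ over the non-kernel factors. In the *early phase* $t_k<T$, let $\mathcal V_s=\{0\}$. Let $\mathcal V_f$ be the orthogonal complement of $\mathcal V_s$ in $\mathcal A^\perp$. Write $P_s,P_f$ for the projections, and $H_{ss},H_{sf},H_{fs},H_{ff}$ for the blocks of $H$. Constants in the early phase may depend on $T$.

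Let $\Gamma=\operatorname{diag}(\kappa_e)$, $z=\chi(\theta)$ and $z_s=P_sz$. By (5), (7) and (A2),
$$\mathbb E\delta_e=-\kappa_e\big((Hz)_e+O(\|z\|^2+u)\big).$$
The coordinate $z_s$ depends only on non-kernel factors. Expanding $\chi$ therefore gives
$$\begin{aligned}\mathbb E\Delta z&=-\Pi\Gamma Hz+O\big(u(\|z\|^2+u)\big),&\|\Delta z\|&\le Cu,\\ \mathbb E\Delta z_s&=-\Gamma P_sHz+O\big(v(\|z\|^2+u)\big),&\|\Delta z_s\|&\le Cv.\end{aligned} \tag{13}$$

The matrix $\Gamma$ preserves $\mathcal V_s$ and its orthogonal complement, and it is comparable to $vI$ on $\mathcal V_s$. Also,
$$w^\top\Gamma w\ge cu\|w\|^2\qquad(w\in\mathcal V_f). \tag{14}$$
In the early phase, this holds because all $\kappa_e\asymp u$. In the late phase, the non-kernel components of $w$ are parallel to the $\theta_e^*$. These radial components have equal length throughout each branch. So the kernel factors carry at least a $1/N$ fraction of $\|w\|^2$.

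Put $w=P_fHz$ and $\tilde H=H_{ss}-H_{sf}H_{ff}^{-1}H_{fs}$, which is positive definite on $\mathcal V_s$. Then
$$P_sHz=\tilde Hz_s+O(\|w\|),\qquad \|z\|\asymp\|w\|+\|z_s\|.$$
By (13),
$$\mathbb E\Delta w=-H_{ff}P_f\Gamma w+O(v\|z\|+u\|z\|^2+u^2).$$
For $B\ge1$, define $X_1=B^2w^\top H_{ff}^{-1}w$ and $X_2=z_s^\top\tilde Hz_s$. Using (14), we obtain
$$\begin{aligned}\mathbb E\Delta X_1&\le B^2u\Big[-c\|w\|^2+C\|w\|\Big(\frac vu\|z\|+\|z\|^2\Big)+Cu\Big],\\ \mathbb E\Delta X_2&\le v\big[-c\|z_s\|^2+C\|z_s\|(\|w\|+\|z\|^2)+Cu\big].\end{aligned}$$
In the early phase, $X_2=0$ and the term containing $v/u$ is absent.

If $\max(X_1,X_2)\le\lambda$, then $\|z\|\le C\sqrt\lambda$ and $\|w\|\le C\sqrt\lambda/B$. Choose $B$ large, then $T$ so large that $Bv/u$ is small in the late phase. Finally choose $\lambda_0$ small and $C_1$ large. Write $u^{(1)}=u$ and $u^{(2)}=v$. Whenever $C_1u\le\lambda\le\lambda_0$ and $\max(X_1,X_2)\le\lambda$,
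$$|\Delta X_i|\le C\sqrt\lambda\,u^{(i)}\le\lambda/4,\qquad \mathbb E\Delta X_i\le-c\lambda u^{(i)}\ \text{ if }X_i\ge\lambda/4. \tag{15}$$

Fix a starting time $a$ and a level $\lambda\in[C_1\bar u_a,\lambda_0]$. Apply (6) with $\varepsilon=c\sqrt\lambda$ and $\zeta=\lambda/4$, setting the martingale differences to zero when the drift bound in (15) does not apply. Outside an event of probability $Ce^{-c\lambda/\bar u_a}$,
$$X_i^k-X_i^a\le\lambda/4-c\lambda\sum_{j=a}^{k-1}u_j^{(i)} \tag{16}$$
whenever that drift bound applies throughout $[a,k)$.

By (15), an $X_i$ that crosses $\lambda/4$ from below lands below $\lambda/2$. By (16), it then cannot exceed $3\lambda/4$ before $\max(X_1,X_2)$ exceeds $\lambda$. So if both variables begin a phase below $\lambda/4$, they remain at most $3\lambda/4$ throughout that phase.

Choose the late-phase level small enough to force $\theta\in\mathcal T_{\rho/2}$. Choose the early-phase level so that the late phase begins below a quarter of its level. Then choose $\rho'$ so that the early phase does likewise. In normalized coordinates, stored states are within $O(u)$ of the iterates, so they remain in $\mathcal T_\rho$. A union bound over $a$, together with Appendix D.1, proves Proposition 2. ∎

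### D.3 Completion of Theorem 2

If $2m\le N$, apply Proposition 2 with $K=\lfloor t_*\eta^{-2}\rfloor$.

If $2m>N$ and $\mathcal S\ne\emptyset$, take $K=\lfloor\eta^{-2-1/\beta+\varepsilon}\rfloor$ for any small $\varepsilon>0$. Then $\bar u_0\le C(\eta+\eta^{\varepsilon\beta})$, so the exceptional probability tends to zero. These lower bounds match the upper bounds in Appendix C.3.

If $\mathcal S=\emptyset$, then $u_k=\eta$, and we may take $K=\lceil e^{c'/\eta}\rceil$ with $c'$ small. ∎

### D.4 Proof of Theorem 1(a)

If $\alpha>1/2$, then $t_\infty\le t_*$ for small $\eta_0$. If $\alpha_*<\alpha\le1/2$, then $2m>N$. In both cases $0<\nu<1$, and $\bar u_k\le C\eta_0(k+1)^{-\nu/2}$ for $\eta_0\le1$. So Proposition 2 applies with $K=\infty$, and its exceptional probability tends to zero with $\eta_0$. This proves (2). We work on the good event from its proof.

*Upper bound.* Both $u_k$ and $\bar u_k$ are $k^{-\nu+o(1)}$. If $\alpha\le1/2$, then $v_k=k^{\nu-1+o(1)}$. If $\alpha>1/2$, only the early phase occurs. Hence, for some $c'>0$, the relevant sums of $u_j^{(i)}$ over $[a,a+a^{1-c'}]$ tend to infinity.

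Fix a small $\varepsilon>0$. Consider the levels $\lambda=(3/4)^j\lambda'$, where $\lambda'$ is the level used for the final phase in Appendix D.2. By Borel–Cantelli, almost surely (16) holds for all large $a$ and all these levels with $\lambda\ge a^{-\nu+\varepsilon}$.

Suppose $\max(X_1,X_2)\le\lambda$ from such a time $a$ onward. By (16), each $X_i$ falls below $\lambda/4$ within $a^{1-c'}$ sweeps. Afterwards it stays at most $3\lambda/4$. This reduction can be repeated polynomially many times in $[a,2a]$, until the level falls below $a^{-\nu+\varepsilon}$. Therefore
$$\|z^k\|^2=O(k^{-\nu+\varepsilon}).$$
This proves convergence. By (1), it also proves the upper bound in (3).

*Lower bound.* By (4) and (7), $\Delta w=-P_fH\Gamma g^*+O(u\omega)$, where $\mathbb E\omega^2=O(\|z\|+u)\to0$. We have $\operatorname{Cov}g^*\succeq cP_f$ and $P_fH\Gamma P_f=H_{ff}P_f\Gamma P_f$. Together with (14), these give $\mathbb E\|\Delta w\|^2\ge cu^2$ for large $k$. Consequently,
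$$\mathbb E\Delta X_1\ge cu^2-Cu\|z\|^2 .$$

Sum this over $K\le k<2K$, where $u_k\asymp u_K$. The total change in $X_1$ is $O(K^{-\nu+\varepsilon})$. By the upper bound, the martingale differences are eventually at most $u_KK^{-\nu/2+\varepsilon}$. Azuma's inequality for the correspondingly stopped sum, with Borel–Cantelli, bounds their sum by $u_KK^{(1-\nu)/2+2\varepsilon}$ for all large $K$.

Since $\nu<1$, both terms are $o(Ku_K^2)$ for small $\varepsilon$. Hence
$$\frac1K\sum_{k=K}^{2K-1}\|z^k\|^2\ge cu_K=K^{-\nu+o(1)} .$$
With (1), this completes the proof of (3). ∎
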